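\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{$M$-matrix relatives without fill-in}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algebraic multigrid methods often replace a symmetric semi-definite
matrix $A$ by an $M$-matrix relative, chosen within the sparsity pattern
of $A$. We determine what this restriction costs. Suppose that $A$ has
order $n$ and is spectrally equivalent, with ratio $\kappa$, to some
$M$-matrix. We show that it is then equivalent to an $M$-matrix on its
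own pattern, and that for fixed $\kappa>1$ the worst-case ratio is
$\exp(2\sqrt{\ln\kappa\,\ln n})$, up to powers of $\ln n$. The lower
bound holds with four nonzeros per row, even if fill-in is allowed up to
any fixed graph distance. For fixed $\kappa$ the cost drops to
$O(\ln n)$ in two cases: for matrices assembled from semi-definite
element matrices of bounded size, with the element graph as the pattern,
and for the one-sided relatives of Xu, Zhang and Zikatanov, when the rows
have boundedly many nonzeros. Both logarithmic bounds are attained with
$\kappa=6$, the first by planar linear finite elements with no
restriction on anisotropy or element shape.
\end{abstract}

\section{Introduction}

Algebraic multigrid (AMG) methods construct coarse spaces from the
entries of a matrix. The construction is best understood for
$M$-matrices, whose energy is, after scaling, a nonnegative combination
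of squared differences and squared values. A large entry then identifies
two unknowns that nearly agree in every vector of low energy. When the
off-diagonal entries of $A$ have both signs, it is customary to replace
$A$ by an $M$-matrix first, and to coarsen the latter.

This idea goes back to the early theory of AMG \cite{Brandt,RS} and to
diagonal compensation \cite{AK}. Xu, Zhang and Zikatanov \cite{XZZ}
formalized it in the notion of an \emph{$M$-matrix relative}; see also
\cite{XZ}. For linear elements on shape regular meshes and scalar
coefficients, they proved that moving the positive off-diagonal entries
to the diagonal gives a spectrally equivalent $M$-matrix $A_+$.
Constructions which approximate one element matrix at a time are found in
\cite{HLRS,KS,BHV,ACST}, with bounds that depend on the quality of the
individual elements. For general matrices, Jambulapati et al.\ \cite{JLM}
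compute a nearly optimal approximation from the cone spanned by a given
list of semi-definite matrices. To treat a matrix close to an unknown
graph Laplacian, they put all pairs of indices on the list.

Filtering and element-wise approximation have one feature in common:
they connect only unknowns which are already neighbors. It is natural to
ask whether anything is lost in this way. \emph{If $A$ has a good
$M$-matrix relative, does it have one without fill-in?} The matrix $A_+$
does not settle the question. The form
\[
(Av,v)=(v_1-v_2)^2+(v_1-v_2)(v_3-v_4)+(v_3-v_4)^2+\epsilon(v_1-v_3)^2
\]
is within a factor $3$ of an $M$-matrix, yet $v=(1,1,0,0)^T$ gives
$(Av,v)=\epsilon$ and $(A_+v,v)\ge1$.

In this paper we answer the question for matrices of order $n$ which
satisfy $M\preceq A\preceq\kappa M$ for some, possibly dense, $M$-matrix
$M$. Let $F(n,\kappa)$ be the worst case, over all such $A$, of the best
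ratio attainable on the pattern of $A$, and set
\[
\Phi_\kappa(n)=\exp\bigl(2\sqrt{\ln\kappa\,\ln n}\bigr).
\]
We prove in \S\ref{s:upper} and \S\ref{s:lower} that, for every
$\kappa>1$ and all sufficiently large $n$,
\begin{equation}\label{main}
c_\kappa(\ln n)^{-3/2}\,\Phi_\kappa(n)\le F(n,\kappa)\le
C\kappa^4(\ln n)^7\,\Phi_\kappa(n).
\end{equation}
For fixed $\kappa$, the loss therefore grows more slowly than every power
of $n$. It grows faster than every power of $\ln n$, even for matrices
within one percent of an $M$-matrix. We know of no earlier estimate of
$F(n,\kappa)$ in either direction.

The loss is much smaller in two situations which are important for AMG.
The two-level theory of \cite{XZZ} needs only a one-sided relative. In
\S\ref{s:one} we obtain one with constant $O(\kappa^2\ln^3n)$, and with
constant $O(\kappa^2\ln n)$ if the rows have boundedly many nonzeros. In
\S\ref{s:fem} we obtain spectral equivalence with ratio $O(\kappa\ln n)$
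on the element graph, if $A$ is a sum of semi-definite element matrices
of bounded size. No individual element needs to be close to an
$M$-matrix. In both results the factor $\ln n$ is necessary. Our upper
bounds are existence statements, proved by duality. They give no explicit
formula for the relative, but the best one on a given graph solves a
semidefinite program.

Throughout, matrices are real and symmetric, $n\ge2$, and $B\preceq B'$
means that $B'-B$ is positive semi-definite. The letter $C$ denotes an
absolute constant, and a subscript indicates dependence on a parameter.

\section{$M$-matrix relatives on a prescribed graph}\label{s:rel}

As in \cite{XZZ}, an \emph{$M$-matrix} is a positive semi-definite matrix
with positive diagonal and nonpositive off-diagonal entries. The graph
$G(A)$ has an edge $\{i,j\}$ whenever $i\ne j$ and $a_{ij}\neq0$. A matrix
is \emph{on $G$} if its graph is contained in $G$. The diagonals of $A$
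and $M$ are denoted by $D$ and $D_M$.

\begin{definition}
Let $\cA(n,\kappa)$ be the set of matrices $A$ of order $n$ such that
$M\preceq A\preceq\kappa M$ for some $M$-matrix $M$. For a graph
$G\supseteq G(A)$, let
\begin{align*}
\kappa_G(A)&=\inf\{F:\ M\preceq A\preceq FM
 \text{ for some $M$-matrix $M$ on $G$}\},\\
\gamma_G(A)&=\inf\{F:\ M\preceq A,\ D\preceq FD_M
 \text{ for some $M$-matrix $M$ on $G$}\}.
\end{align*}
When $G=G(A)$ we write $\kappa_0(A)$ and $\gamma_0(A)$.
\end{definition}

Thus $\gamma_G\le\kappa_G$, and $F(n,\kappa)$ is the supremum of
$\kappa_0$ over $\cA(n,\kappa)$. The number $\gamma_G$ measures relatives
in the sense of \cite[\S4]{XZZ}, which we call \emph{one-sided}.

For a family $x=(x_i)$ of vectors in a real or complex Hilbert space, we
write
\[
x_{ij}=x_i-x_j,\qquad B[x]=\sum_{i,j}b_{ij}\langle x_i,x_j\rangle .
\]
Taking coordinates shows that $B\preceq B'$ implies $B[x]\le B'[x]$. We
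call $x$ \emph{Euclidean} if the space is real and finite dimensional. A
\emph{Laplacian} is a matrix with $L[x]=\sum_{i<j}w_{ij}|x_{ij}|^2$ and
$w_{ij}\ge0$. If $A\one=0$, then every $M$-matrix $M\preceq A$ satisfies
$M\one=0$ and is a Laplacian.

We first apply a standard scaling and grounding. Let
$M\preceq A\preceq\kappa M$ with $M$ an $M$-matrix. The Perron--Frobenius
theorem, applied to each irreducible block, gives a vector $p>0$ with
$Mp\ge0$. For a matrix $B$ of order $n$, define $\widehat B$ on
$\{0,\dots,n\}$ by
\begin{equation}\label{ground}
\widehat B[x]=B\bigl[(p_i(x_i-x_0))_{i=1}^n\bigr].
\end{equation}
Its entries are $\widehat b_{ij}=p_ip_jb_{ij}$ and
$\widehat b_{i0}=-p_i(Bp)_i$ for $i,j\ge1$. The map $B\mapsto\widehat B$
is a linear bijection onto the matrices with zero row sums, and it
preserves $\preceq$ in both directions. The matrix $\widehat M$ is a
Laplacian. Let $\widehat G$ be $G$ together with the vertex $0$, joined
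to all others. The preimage of a Laplacian on $\widehat G$ is a
semi-definite matrix on $G$ with nonpositive off-diagonal entries. Its
diagonal is positive as soon as it dominates a positive multiple of $D$.
Dropping the hats, we may therefore prove all upper bounds in the
following setting.

\begin{assumption}\label{S}
The index set is $V=\{0,\dots,n\}$, and $a_{ii}>0$ for $i\ge1$. There is
a Laplacian $L$, with weights $w_{ij}$, such that
$L\preceq A\preceq\kappa L$. The graph $G$ contains $G(A)$ and joins $0$
to every other vertex.
\end{assumption}

The next lemma turns the existence of a relative into an inequality for
point configurations. This use of duality is familiar from the theory of
Euclidean embeddings \cite{LLR}. We write $i\sim j$ for adjacency in $G$.

\begin{lemma}\label{dual}
Let Assumption~\ref{S} hold.
\begin{enumerate}
\item[(a)] Suppose that $A[y]\le FA[x]$ for all Euclidean $x,y$ such that
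$|y_{ij}|\le|x_{ij}|$ whenever $i\sim j$. Then some Laplacian $M$ on $G$
satisfies $M\preceq A\preceq FM$.
\item[(b)] Suppose that
$\sum_{i\ge1}a_{ii}\min_{j\sim i}|x_{ij}|^2\le FA[x]$ for all Euclidean
$x$. Then some Laplacian $M$ on $G$ satisfies $M\preceq A$ and
$a_{ii}\le Fm_{ii}$ for $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Laplacians $M\preceq A$ on $G$ form a compact convex set
$\mathcal K$. For numbers $c_{ij}\ge0$ on the edges of $G$,
\begin{equation}\label{sdp}
\max_{M\in\mathcal K}\sum_{\{i,j\}\in G}c_{ij}|m_{ij}|
=\inf\{A[x]:\ |x_{ij}|^2\ge c_{ij}\text{ for all }i\sim j\}.
\end{equation}
Indeed, the right side is a semidefinite program in the Gram matrix of
$x$, a large multiple of the identity is strictly feasible, and the left
side is the dual program.

For (a), take $c_{ij}=|y_{ij}|^2$. Then \eqref{sdp} gives
$\max_{\mathcal K}(FM-A)[y]\ge0$ for every $y$. The minimax theorem, on
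$\mathcal K$ and the Gram matrices of trace one, gives one
$M\in\mathcal K$ with $FM-A\succeq0$.

For (b), take $c_{ij}=\lambda_i+\lambda_j$, where $\lambda$ is a
probability vector with $\lambda_0=0$. Every feasible $x$ has
$\min_{j\sim i}|x_{ij}|^2\ge\lambda_i$. Hence
$\max_{\mathcal K}\sum_i\lambda_i(Fm_{ii}-a_{ii})\ge0$, and the minimax
theorem applies again.
\end{proof}

To pass from vectors to scalars we use the \emph{Gaussian projection}
$u_i=\langle\zeta,x_i\rangle$, where $\zeta$ is a standard Gaussian
vector. It has the elementary properties
\begin{equation}\label{gauss}
\E L[u]=L[x],\qquad
\mathbb P(|u_{ij}|<\eta|x_{ij}|)\le\eta,\qquad
\E\max_{x_{ij}\ne0}\frac{u_{ij}^2}{|x_{ij}|^2}\le C\ln n .
\end{equation}

\section{Localization at a given scale}\label{s:loc}

Deleting entries of $A$ may destroy its comparison with $L$. Multiplying
both matrices entrywise by a Gram matrix preserves it, as in the IMS
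localization formula \cite{CFKS}. We now construct suitable Gram
matrices. The ingredients are known: Lipschitz partitions of unity on
finite metric spaces \cite{LN}, and the contraction of very short
distances \cite{Bartal}. Sums over $r$ run over all integer powers of $2$.

\begin{lemma}\label{kernel}
Let $\rho$ be a pseudometric on $V$. There are unit vectors $z_i^r$,
$i\in V$, $r>0$, in a real Hilbert space such that
\begin{equation}\label{zprop}
z_i^r\perp z_j^r\quad\text{if }\rho_{ij}\ge r,
\qquad
\sum_r r^2|z^r_{ij}|^2\le C(\ln n)^3\rho_{ij}^2 .
\end{equation}
If $\rho_{ij}=|u_{ij}|$ with $u$ real, they can be chosen so that
\eqref{zprop} holds with $\ln n$ in place of $(\ln n)^3$, and so that for
all nonempty $S\subset V$ and real $b_i$,
\begin{equation}\label{mass}
\Bigl|\sum_{i\in S}b_iz_i^r\Bigr|^2\ge
\frac3{4|S|}\Bigl(\sum_{i\in S}b_i\Bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
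Fix $r$. Give the pair $\{i,j\}$ length $0$ if $\rho_{ij}\le r/(2n)$ and
length $\rho_{ij}$ otherwise, and let $\rho'$ be the shortest path
distance. A simple path has at most $n$ edges, so
$\rho-r/2\le\rho'\le\rho$. We shall find unit vectors with
\begin{equation}\label{lip}
z_i^r\perp z_j^r\quad\text{if }\rho'_{ij}\ge r/2,\qquad
r|z^r_{ij}|\le\Lambda\rho'_{ij}.
\end{equation}
Then, in the sum in \eqref{zprop}, the terms with $r\le\rho_{ij}$
contribute at most $6\rho_{ij}^2$, and those with $r\ge2n\rho_{ij}$
vanish. At most $2+\log_2n$ terms remain, each at most
$\Lambda^2\rho_{ij}^2$. It thus suffices to have $\Lambda\le C\ln n$ in
general, and $\Lambda\le C$ on the line.

Let $\epsilon=1/(2\sqrt{n+1})$ and $\beta=4r^{-1}\ln(1/\epsilon)$. Define
$f_i\in\mathbb R^V$ by
\[
f_i(k)=\max\{e^{-\beta\rho'_{ik}}-\epsilon,0\},
\qquad z_i^r=f_i/|f_i| .
\]
Then $|f_i|\ge1/2$, and $f_i(k)=0$ if $\rho'_{ik}\ge r/4$, which gives
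the orthogonality. By the mean value theorem,
$|f_i(k)-f_j(k)|\le\beta\rho'_{ij}(f_i(k)+f_j(k)+\epsilon)$. Therefore
\[
|z^r_{ij}|\le\frac{2|f_i-f_j|}{\max(|f_i|,|f_j|)}
\le\frac{2\beta\rho'_{ij}(|f_i|+|f_j|+1/2)}{\max(|f_i|,|f_j|)}
\le6\beta\rho'_{ij}.
\]

On the line, $\rho'_{ij}=|u'_{ij}|$, where $u'$ is obtained by closing all
gaps of length at most $r/(2n)$ between consecutive values of $u$. Let
$\phi$ be the hat function on $[-r/4,r/4]$, normalized in
$L^2(\mathbb R)$, and put $z_i^r=\phi(\cdot-u_i')$. Then \eqref{lip}
holds with $\Lambda=r\|\phi'\|_{L^2}=4\sqrt3$. The function
$\sum_Sb_iz_i^r$ has support of measure at most $|S|r/2$, and
$(\int\phi)^2=3r/8$. The Cauchy--Schwarz inequality gives \eqref{mass}.
\end{proof}

We set $R_r=r^2L[z^r]$. By Lemma~\ref{kernel},
\begin{equation}\label{R}
\sum_rR_r\le C(\ln n)^3\sum_{i<j}w_{ij}\rho_{ij}^2,
\qquad\text{and on the line}\qquad
\sum_rR_r\le C\ln n\;L[u].
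\end{equation}

\section{Spectrally equivalent relatives of general matrices}\label{s:upper}

Let Assumption~\ref{S} hold and let $\rho$ be a pseudometric. We call
$u:V\to\mathbb R$ \emph{admissible} if $|u_{ij}|\le\rho_{ij}$ for all
$i\sim j$. Our task is to bound $L[u]$, although nothing is assumed about
$u_{ij}$ on the edges of $L$ outside $G$. Put
\[
f(\xi)=L[e^{\ii\xi u}]=2\sum_{i<j}w_{ij}(1-\cos\xi u_{ij}),
\qquad
\Theta(t)=\sup_{\xi\ge1/t}\frac{f(\xi)}{\xi^2}.
\]
The quantity $\Theta(t)$ measures the energy of $u$ with differences
truncated at $t$. We compare its values at two scales by means of
Bernstein's inequality \cite[Chapter~11]{Boas}: an entire function $H$ of
exponential type at most $r$ which is bounded on $\mathbb R$ satisfies
$\|H'\|_\infty\le r\|H\|_\infty$ on $\mathbb R$.

\begin{lemma}\label{step}
Let $u$ be admissible, $0<t\le t'$, $0<\theta\le1/2$ and $r=\theta t$.
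Then
\[
\Theta(t')\le\frac{\kappa}{1-\theta}\,\Theta(t)
+4\kappa\Bigl(\frac{t'}r\Bigr)^2R_r .
\]
The first term can be omitted if $u_{ij}=0$ for all $i\sim j$ with
$\rho_{ij}<r$.
\end{lemma}

\begin{proof}
Let $z=z^r$, $\varepsilon=L[z]=R_r/r^2$, and
\[
g(\xi)=A[e^{\ii\xi u}z]
=\sum_{i,j}a_{ij}\langle z_i,z_j\rangle\cos\xi u_{ij}.
\]
Since the $z_i$ are unit vectors,
$L[e^{\ii\xi u}z]=f(\xi)+\sum_{i<j}w_{ij}|z_{ij}|^2\cos\xi u_{ij}$. Hence
\begin{equation}\label{fg}
\max\{0,f-\varepsilon\}\le g\le\kappa(f+\varepsilon).
\end{equation}
A nonzero off-diagonal term of $g$ has $i\sim j$ and $\rho_{ij}<r$, so
$|u_{ij}|<r$. Thus $H(\xi)=(g(\xi)-g(0))/\xi^2$ is an even entire
function of exponential type at most $r$, bounded on $\mathbb R$.
Bernstein's inequality gives
\[
\|H\|_\infty\le\sup_{\xi\ge1/t}|H(\xi)|+\frac rt\|H\|_\infty .
\]
By \eqref{fg} and $f(0)=0$, we have
$|g(\xi)-g(0)|\le\kappa(f(\xi)+\varepsilon)$. Consequently
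\[
\|H\|_\infty\le\frac\kappa{1-\theta}\bigl(\Theta(t)+\varepsilon t^2\bigr).
\]
Using \eqref{fg} again,
$f(\xi)\le g(\xi)+\varepsilon\le\xi^2\|H\|_\infty+2\kappa\varepsilon$.
Hence $\Theta(t')\le\|H\|_\infty+2\kappa\varepsilon t'^2$, and the
estimate follows. Under the additional hypothesis, $g$ is constant and
$H=0$.
\end{proof}

Each use of the lemma costs a factor $\kappa$, and its error term grows
with the square of the ratio of the scales. Balancing these two costs
gives the upper bound in \eqref{main}.

\begin{theorem}\label{upper}
Every $A\in\cA(n,\kappa)$ satisfies
$\kappa_0(A)\le C\kappa^4(\ln n)^7\,\Phi_\kappa(n)$.
\end{theorem}

\begin{proof}
The case $\kappa=1$ is trivial. Let $\kappa>1$, let Assumption~\ref{S}
hold, and set
\[
J=\min\Bigl\{\bigl\lceil2\sqrt{\ln(2n)/\ln\kappa}\,\bigr\rceil,\
\lceil\log_2(2n)\rceil\Bigr\}.
\]
For $1\le l\le J$, let $\sigma_l$ be the least power of $2$ with
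$\sigma_l^2\ge\kappa^{J+1-l}$. Then $\sigma_l\ge2$ and
\begin{equation}\label{sig}
\sigma_1\cdots\sigma_J\ge\max\{2^J,\kappa^{J^2/4}\}\ge2n,
\qquad \kappa^l\sigma_l^2\le4\kappa^{J+1}.
\end{equation}
Let $\theta$ be the power of $2$ in $(1/(4J),1/(2J)]$, so that
$(1-\theta)^{-J}\le2$.

Let $v$ be admissible for a pseudometric $\rho$, and let $\delta$ be a
power of $2$. We first make $v$ constant across short edges. Give an edge
of $G$ length $0$ if $\rho_{ij}\le\delta/(2n)$, and length $\rho_{ij}$
otherwise. With $d$ the resulting path distance in $G$, put
\[
u_i=\min_j\,(v_j+d(i,j)).
\]
Then $|u_{ij}|\le d(i,j)$. Thus $u$ is admissible, and $u_{ij}=0$ on the
edges with $\rho_{ij}\le\delta/(2n)$. Summing along a simple shortest
path gives $v_i\le v_j+d(i,j)+\delta/2$, so $0\le v_i-u_i\le\delta/2$.

If $|v_{ij}|\ge\delta$, then $|u_{ij}|\ge\delta/2$, and the mean of
$\cos\xi u_{ij}$ over $1/\delta\le\xi\le9/\delta$ is at most $1/2$. With
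$f$ and $\Theta$ formed from $u$, averaging $f$ over this interval yields
\begin{equation}\label{tail}
\delta^2\sum_{i<j,\ |v_{ij}|\ge\delta}w_{ij}\le81\,\Theta(\delta).
\end{equation}

Set $t_0=\delta$, $t_l=t_{l-1}/\sigma_l$ and $r_l=\theta t_l$, and apply
Lemma~\ref{step} with $(t,t')=(t_l,t_{l-1})$ for $l=1,\dots,J$. By
\eqref{sig}, $r_J\le\delta/(2n)$, so the first term is absent at the last
step. We obtain
\[
\Theta(\delta)\le\sum_{l=1}^J\Bigl(\frac\kappa{1-\theta}\Bigr)^{l-1}
\frac{4\kappa\sigma_l^2}{\theta^2}R_{r_l}
\le CJ^2\kappa^{J+1}\sum_{l=1}^JR_{r_l}.
\]
Insert this in \eqref{tail} and sum over $\delta$. The left sides add up
to at least $L[v]/4$. For fixed $l$, the scale $r_l$ takes each power of
$2$ exactly once. Hence, by \eqref{R},
\begin{equation}\label{scalar}
L[v]\le C(\ln n)^6\kappa^{J+1}\sum_{i<j}w_{ij}\rho_{ij}^2
\qquad\text{for every admissible }v.
\end{equation}

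Finally, let $x,y$ be as in Lemma~\ref{dual}(a), and take
$\rho_{ij}=|x_{ij}|$. We may assume that $y$ is not constant. Its Gaussian
projection $v$ becomes admissible after division by
$\max_{y_{ij}\ne0}|v_{ij}|/|y_{ij}|$. By \eqref{scalar} and \eqref{gauss},
\[
A[y]\le\kappa\,\E L[v]\le C(\ln n)^7\kappa^{J+2}L[x]
\le C(\ln n)^7\kappa^{J+2}A[x].
\]
Since $\kappa^{J-1}\le\Phi_\kappa(2n)\le2\kappa\,\Phi_\kappa(n)$, the
theorem follows from Lemma~\ref{dual}(a).
\end{proof}

\section{Sharpness of the estimate}\label{s:lower}

We now construct a matrix which loses almost a factor $\kappa$ at each
scale. It is equivalent to a Laplacian with strong couplings in one
direction, but none of its own edges points in that direction.

Fix $\kappa>1$, and let $K$ be an integer so large that
$q=\kappa(1-\kappa/K)\ge\sqrt\kappa$. Set $\beta=6/(q-1)$ and
\[
c_0=h_0=1,\qquad c_k=q^k-q^{k-1},\qquad
h_k=\lceil2q^{k/2}\rceil h_{k-1}\qquad(1\le k\le K).
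\]
With $N=4h_K$, the vertices are the $n_K=NK^{K+1}$ points
\[
(t,\nu_0,\dots,\nu_K)\in(\mathbb Z/N\mathbb Z)\times\{1,\dots,K\}^{K+1}.
\]
Let $B_k$ average a function over the $K-1$ vertices obtained by changing
$\nu_k$. Let $S_k$ act in the variable $t$ by
$(S_kv)(t)=h_k^{-2}(2v(t)-v(t+h_k)-v(t-h_k))$. These symmetric operators
commute. Define
\begin{equation}\label{example}
L=\sum_{k=0}^K\bigl(\beta h_k^{-2}(I-B_k)+c_kS_k\bigr),\qquad
A=\sum_{k=0}^K\bigl(\beta h_k^{-2}(I-B_k)+c_kB_kS_k\bigr).
\end{equation}
Then $L$ is the Laplacian of a connected graph, and $A\one=0$. Every edge
of $G(A)$ changes exactly one coordinate $\nu_k$, and changes $t$ by $0$
or $\pm h_k$. All degrees in $G(A)$ are at most $\Delta=3K(K+1)$.

\begin{lemma}\label{equiv}
We have $A\preceq L\preceq\kappa'A$, where
$\kappa'=q(K-1)/(K-q)<\kappa$.
\end{lemma}

\begin{proof}
On a joint eigenvector with frequency $\eta$ in $t$, the operator $B_k$
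has eigenvalue $b_k\in\{1,-1/(K-1)\}$, and $S_k$ has eigenvalue
$\mu_k=4h_k^{-2}\sin^2(h_k\eta/2)$. Since $h_k$ divides $h_{k+1}$, we have
$\mu_0\ge\mu_1\ge\cdots\ge\mu_K$.

If all $b_k$ equal $1$, the eigenvalues of $A$ and $L$ agree. Otherwise
let $j$ be the first index with $b_j\ne1$, and put
\[
U=\beta\sum_kh_k^{-2}(1-b_k)+\sum_{k<j}c_k\mu_k,\qquad
W=\sum_{k\ge j}c_k\mu_k .
\]
The eigenvalue of $L$ is $U+W$. That of $A$ lies between $U-W/(K-1)$ and
$U+W$.

If $j\ge1$, then $c_j=(q-1)\sum_{k<j}c_k$, so
$c_j\mu_j\le(q-1)\sum_{k<j}c_k\mu_k$. If $j=0$, then
$c_j\mu_j\le4h_j^{-2}$. For $k>j$ we have
$c_k\mu_k\le4q^kh_k^{-2}\le h_{k-1}^{-2}$, and these terms add up to at
most $\frac43h_j^{-2}$. In all cases,
\[
W\le(q-1)\sum_{k<j}c_k\mu_k+6h_j^{-2}\le(q-1)U .
\]
The eigenvalue of $L$ is therefore at most $qU$, and that of $A$ is at
least $U(K-q)/(K-1)$. Finally, $\kappa'<q/(1-q/K)<q/(1-\kappa/K)=\kappa$.
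\end{proof}

\begin{lemma}\label{loss}
For a constant $c_\kappa>0$ depending only on $\kappa$, the matrix $A$ in
\eqref{example} satisfies $\kappa_0(A)\ge c_\kappa\,\kappa^K/K$.
\end{lemma}

\begin{proof}
Take orthonormal vectors $e_{k,\nu}$, let $\omega=2\pi/N$, and set
\[
x(t,\nu)=\sum_kh_ke_{k,\nu_k},\qquad y(t,\nu)=\omega^{-1}e^{\ii\omega t}.
\]
Across an edge which changes $\nu_k$, the increment of $x$ has length
$\sqrt2h_k$, and that of $y$ has length at most $h_k$. Suppose that
$M\preceq A\preceq FM$ for an $M$-matrix $M$ on $G(A)$. Then $M$ is a
Laplacian, so
\[
A[y]\le FM[y]\le FM[x]\le FA[x].
\]
Since $S_kx=0$, we have $A[x]=n_K\beta(K+1)$. Since $B_ky=y$ and
$h_k\omega\le\pi$,
\[
A[y]=n_K\sum_kc_k\frac{4\sin^2(h_k\omega/2)}{h_k^2\omega^2}
\ge\frac4{\pi^2}n_Kq^K .
\]
It remains to note that $\beta\le6/(\sqrt\kappa-1)$, and that
$(q/\kappa)^K=(1-\kappa/K)^K$ is bounded below by a positive number
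depending only on $\kappa$.
\end{proof}

Replacing vertices by paths reduces the degree to three and makes fill-in
between nearby vertices ineffective. The case $d=1$ of the next theorem
is the lower bound in \eqref{main}.

\begin{theorem}\label{lower}
For every $\kappa>1$ there are $c_\kappa,m_\kappa>0$ with the following
property. Let $n,d$ be positive integers with $m=n/d\ge m_\kappa$. Then
some $\widetilde A\in\cA(n,\kappa)$, with at most four nonzeros per row,
satisfies
\[
\kappa_G(\widetilde A)\ge c_\kappa(\ln m)^{-3/2}\,\Phi_\kappa(m),
\]
where $G$ joins all pairs at distance at most $d$ in $G(\widetilde A)$.
\end{theorem}

\begin{proof}
Since $h_K\le3^K\kappa^{K(K+1)/4}$, we have
\[
\ln(\Delta n_K)\le\varphi(K):=\tfrac14K^2\ln\kappa+K\ln K+C_\kappa K .
\]
Choose the largest $K$ with $\varphi(K)\le\ln m$. For $m_\kappa$ large,
this $K$ is large enough for the construction \eqref{example}. Moreover
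$n\ge d\Delta n_K$ and $K\le C_\kappa\sqrt{\ln m}$. From
$\ln m<\varphi(K+1)$ and $\sqrt{1+a}\le1+a/2$ we get
$\Phi_\kappa(m)\le C_\kappa K^2\kappa^K$. By Lemma~\ref{loss}, it now
suffices to construct $\widetilde A$ with
$\kappa_G(\widetilde A)\ge\kappa_0(A)$.

Replace each vertex $i$ of $G(A)$ by a path $P_i$ with at least $d\Delta$
vertices, using $n$ vertices in total. To each edge $e$ at $i$, assign a
vertex $(i,e)$ of $P_i$, so that these vertices are at least $d$ apart.
Let $P$ be the Laplacian of the union of the paths, with unit weights,
and set
\[
\widetilde A[v]=\tau P[v]
-\sum_{e=\{i,j\}\in G(A)}a_{ij}\bigl(v_{(i,e)}-v_{(j,e)}\bigr)^2 .
\]
Each row has at most three off-diagonal nonzeros.

Let $\bar v_i$ be the value of $v$ at the first vertex of $P_i$. Up to
constants independent of $\tau$ and $v$, the differences
$v_{(i,e)}-\bar v_i$ are bounded by $P[v]^{1/2}$. The differences
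$\bar v_{ij}$ are likewise bounded by $A[\bar v]^{1/2}$, because the
kernel of $A$ consists of the constants. Hence, uniformly in $v$ as
$\tau\to\infty$,
\begin{align*}
\widetilde A[v]&=\tau P[v]+A[\bar v]
+O\bigl(A[\bar v]^{1/2}P[v]^{1/2}+P[v]\bigr)\\
&=\bigl(1+O(\tau^{-1/2})\bigr)\bigl(\tau P[v]+A[\bar v]\bigr).
\end{align*}
By Lemma~\ref{equiv}, the last factor is equivalent, with ratio
$\kappa'<\kappa$, to the Laplacian form $\tau P[v]+L[\bar v]$. Thus
$\widetilde A\in\cA(n,\kappa)$ for large $\tau$.

A simple path of length at most $d$ in $G(\widetilde A)$ contains at most
one edge between different $P_i$. Hence $G$ joins distinct $P_i$ and
$P_j$ only if $\{i,j\}\in G(A)$. Let
$\widetilde M\preceq\widetilde A\preceq F\widetilde M$ with
$\widetilde M$ an $M$-matrix on $G$, necessarily a Laplacian. Restricting
to vectors which are constant on each $P_i$ gives a Laplacian $M$ on
$G(A)$ with $M\preceq A\preceq FM$. This shows that
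$\kappa_G(\widetilde A)\ge\kappa_0(A)$.
\end{proof}

\section{One-sided relatives and two-level methods}\label{s:one}

Suppose that $M\preceq A$ and $D\preceq\gamma D_M$. For any coarse space
$V_c$,
\[
\min_{v_c\in V_c}D_M[v-v_c]\le C_M\,M[v]
\quad\text{implies}\quad
\min_{v_c\in V_c}D[v-v_c]\le\gamma C_M\,A[v].
\]
This is how relatives enter the two-level convergence theory of
\cite{XZZ}. For this purpose the iteration over scales in
\S\ref{s:upper} is not needed.

\begin{theorem}\label{onesided}
If $A\in\cA(n,\kappa)$ has at most $\Delta\ge1$ off-diagonal nonzeros per
row, then
\[
\gamma_0(A)\le C\kappa^2\min\{(\ln n)^3,\ \Delta^2\ln n\}.
\]
\end{theorem}

\begin{proof}
We work under Assumption~\ref{S}, where each $i\ge1$ has at most
$\Delta+1$ neighbors. A Laplacian is bounded by twice its diagonal, and
$l_{ii}\le a_{ii}$, so $A\preceq2\kappa D$. The Cauchy--Schwarz inequality
gives $(Av,c)^2\le2\kappa A[v]D[c]$. Choosing $c_0=0$ and
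$c_i=(Av)_i/a_{ii}$, we find
\begin{equation}\label{res}
\sum_{i\ge1}\frac{|(Av)_i|^2}{a_{ii}}\le2\kappa A[v]\le2\kappa^2L[v].
\end{equation}
This extends to vector-valued $v$ by taking coordinates.

Given a pseudometric $\rho$, put $\delta_i=\min_{j\sim i}\rho_{ij}$. If
$r\le\delta_i<2r$, then $z_i^r\perp z_j^r$ for all $j\sim i$, and so
$|(Az^r)_i|\ge\langle(Az^r)_i,z_i^r\rangle=a_{ii}$. Apply \eqref{res} to
$z^r$, multiply by $4r^2$ and sum over $r$. This gives
\begin{equation}\label{nn}
\sum_{i\ge1}a_{ii}\delta_i^2\le8\kappa^2\sum_rR_r .
\end{equation}

Let $x$ be Euclidean. For $\rho_{ij}=|x_{ij}|$, the first bound follows
from \eqref{nn}, \eqref{R} and Lemma~\ref{dual}(b). For the second, take
$\rho_{ij}=|u_{ij}|$, where $u$ is the Gaussian projection of $x$. By
\eqref{gauss}, each $i\ge1$ satisfies
$\delta_i\ge\min_{j\sim i}|x_{ij}|/(2\Delta+2)$ with probability at least
$1/2$. Taking expectations in \eqref{nn} and using \eqref{R} on the line,
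we obtain
\[
\sum_{i\ge1}a_{ii}\min_{j\sim i}|x_{ij}|^2
\le C\kappa^2\Delta^2\ln n\;L[x].
\]
Since $L[x]\le A[x]$, Lemma~\ref{dual}(b) applies.
\end{proof}

\section{Finite element stiffness matrices}\label{s:fem}

We finally consider matrices of the form
\begin{equation}\label{assembled}
A=\sum_TA_T,\qquad A_T\succeq0,
\end{equation}
where each \emph{element} $T$ is a set of at most $s$ indices and $A_T$
vanishes outside $T\times T$. The \emph{element graph} joins two indices
if they lie in a common element. It is the pattern produced by assembly,
including any entries which happen to vanish. Conforming elements of
fixed degree for $-\nabla\cdot(\alpha\nabla u)=f$ give such matrices, for
every conforming mesh and every positive definite tensor $\alpha$.

\begin{theorem}\label{fem}
If $A\in\cA(n,\kappa)$ has the form \eqref{assembled} and $G$ is its
element graph, then
\[
\kappa_G(A)\le Cs^7\kappa\ln n .
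\]
\end{theorem}

\begin{proof}
Apply \eqref{ground} to each $A_T$, and replace $s$ by $s+1$. Then
Assumption~\ref{S} holds. Diagonalizing the element matrices, we can
write $A=\sum_bbb^T$, where each vector $b$ has sum zero and is supported
on a clique of $G$ with at most $s$ vertices.

Let $x,y$ be as in Lemma~\ref{dual}(a). Let $u$ be the Gaussian
projection of $x$, and take the vectors $z^r$ for $\rho_{ij}=|u_{ij}|$.
Fix $b$. By \eqref{gauss}, with probability at least $1/2$ all pairs in
its clique satisfy $|y_{ij}|\le|x_{ij}|\le s^2|u_{ij}|$. On this event,
number the vertices of the clique so that $u_1\le u_2\le\cdots$, and put
$d_k=u_{k+1}-u_k$. Summation by parts gives
\[
\Bigl|\sum_ib_iy_i\Bigr|
=\Bigl|\sum_k(b_1+\dots+b_k)(y_k-y_{k+1})\Bigr|
\le s^3\max_k\,|b_1+\dots+b_k|\,d_k .
\]
If the maximum is positive, let $k$ attain it, and let $r$ be the power
of $2$ with $r\le d_k<2r$. The vectors $z_i^r$ with $i\le k$ are
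orthogonal to those with $i>k$. By \eqref{mass},
\[
\Bigl|\sum_ib_iz_i^r\Bigr|^2\ge\frac3{4s}(b_1+\dots+b_k)^2 .
\]
Thus, with probability at least $1/2$,
\[
\Bigl|\sum_ib_iy_i\Bigr|^2\le6s^7\sum_rr^2\Bigl|\sum_ib_iz_i^r\Bigr|^2 .
\]
The left side is not random. Taking expectations, summing over $b$ and
using \eqref{R} on the line, we get
\[
A[y]\le12s^7\,\E\sum_rr^2A[z^r]\le12s^7\kappa\,\E\sum_rR_r
\le Cs^7\kappa\ln n\;A[x].
\]
The result follows from Lemma~\ref{dual}(a).
\end{proof}

For shape regular linear elements with scalar coefficients, the ratio is
bounded independently of $n$ \cite[\S5]{XZZ}. Our last result shows that
in general the logarithm cannot be removed from Theorem~\ref{onesided} or
Theorem~\ref{fem}. The example uses the classical orthogonality of
hierarchical bases in one dimension.

\begin{theorem}\label{loglower}
For every $K\ge1$ there are matrices $A,A'\in\cA(n,6)$, with
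$4^K\le n\le2\cdot4^K$, such that the following hold.
\begin{enumerate}
\item[(a)] $A$ has at most four off-diagonal nonzeros per row, and
$\gamma_0(A)\ge K/16$.
\item[(b)] $A'$ is the Neumann stiffness matrix of linear elements on a
planar triangulation, for a piecewise constant positive definite tensor
$\alpha$. Its element graph $G$ satisfies
$\kappa_G(A')\ge\gamma_G(A')\ge K/32$.
\end{enumerate}
In (b), no bound on the anisotropy or on the shape regularity constant is
asserted.
\end{theorem}

\begin{proof}
Let $N=4^K$. For each $h=1,4,\dots,4^{K-1}$, divide $[0,N]$ into
intervals of length $4h$, and take the middle half $I=[c-h,c+h]$ of each.
Intervals of the same length are disjoint. A shorter interval is either
disjoint from $I$ or lies in the interior of one of its halves. The
vertices are the integers $0,\dots,N$ and the $(N-1)/3$ intervals $I$.
With $P[v]=\sum_{t=1}^N(v_t-v_{t-1})^2$, define
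\[
A[v]=P[v]+\sum_I\frac1{2h}\Bigl(v_I-\frac{v_{c-h}+v_{c+h}}2\Bigr)^2,
\qquad
L[v]=P[v]+\sum_I\frac1{2h}(v_I-v_c)^2 .
\]
No two intervals share an endpoint, so $G(A)$ has degree at most four.

The functions equal to $1$ on $(c-h,c)$, to $-1$ on $(c,c+h)$ and to $0$
elsewhere are mutually orthogonal. Bessel's inequality for the derivative
of the piecewise linear interpolant of $v$ gives
\[
\sum_I\frac1{2h}\Bigl(v_c-\frac{v_{c-h}+v_{c+h}}2\Bigr)^2\le\frac14P[v].
\]
Hence $|A[v]^{1/2}-L[v]^{1/2}|\le\frac12P[v]^{1/2}$. As $P\preceq A$ and
$P\preceq L$, it follows that $\frac49L\preceq A\preceq\frac94L$. In
particular $A\in\cA(n,6)$.

Put $x_t=t$ and $x_I=c$, so that $A[x]=N$. Every neighbor $j$ of the
vertex $I$ satisfies
\begin{equation}\label{far}
|x_j-x_I|\ge h .
\end{equation}
Let $M\preceq A$ be an $M$-matrix on $G(A)$ with $D\preceq\gamma D_M$. It
is a Laplacian, and $m_{II}\ge1/(2h\gamma)$. There are $N/(4h)$ intervals
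for each $h$, so
\begin{equation}\label{count}
N\ge M[x]\ge\frac12\sum_Im_{II}h^2\ge\frac{KN}{16\gamma}.
\end{equation}
This proves (a).

For (b), draw the path $0,\dots,N$ on the horizontal axis. Draw each edge
$\{c-h,c+h\}$ as an upper semicircle, and place the vertex $I$ and its
two edges just above it. Add an upper semicircle from $0$ to $N$. This is
a simple plane graph in which every triple $\{c-h,I,c+h\}$ bounds a face.
Add edges until the graph is maximal plane. All faces are then triangles,
and the faces just named are unchanged.

The vertex $I$ lies inside the cycle formed by $[0,c-h]$, the semicircle
over $I$, $[c+h,N]$ and the semicircle from $0$ to $N$. Every other vertex
$j$ with $|x_j-c|<h$ lies strictly outside this cycle. Thus \eqref{far}
holds in the completed graph $G$ as well. By F\'ary's theorem
\cite{Fary}, a simple plane graph can be redrawn with straight edges and
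the same faces. This makes $G$ the graph of a triangulation of a
triangle.

Assign each square in the definition of $A[v]$ to a mesh triangle
containing its vertices. On every mesh triangle, add $\epsilon$ times the
Laplacian of its three edges with unit weights. Each resulting matrix
$A_T'$ is semi-definite, and its kernel on $T$ consists of the constants.
The gradient identifies linear functions on $T$, modulo constants, with
$\mathbb R^2$. Hence $A'_T[v]=\int_T\alpha_T\nabla v\cdot\nabla v$ for a
constant positive definite $\alpha_T$.

Let $A'=\sum_TA'_T$. Adding the Laplacian $A'-A$ to $L$ shows that
$A'\in\cA(n,6)$. For small $\epsilon>0$ we have $A'[x]\le2N$, and
\eqref{count} holds for relatives of $A'$ on $G$ with $2N$ on the left.
This proves (b).
\end{proof}

\end{document}
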